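# Operation Counts for the Matrix Square Root with Adjoints and Unpivoted Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Gawlik's Zolotarev iterations for $A^{1/2}$ can be improved by algorithms built from matrix products, linear solves, adjoints, and unpivoted LU, Cholesky, and QR factorizations. Arithmetic is exact and linear combinations are free. For sufficiently large positive definite matrices with spectrum in a given interval, we find exactly the least worst-case relative error achievable with $k$ rounds of $w$ operations. A Zolotarev iteration followed by one free average attains it. On the complex regions in Gawlik's convergence theorem, the same method is optimal up to a factor independent of $k$ and $w$, among matrices with eigenvector condition number at most $1+\delta$ for fixed $\delta\in(0,1]$. Adjoints do help when $\delta$ is much smaller than the tolerance $\epsilon$. For spectra in a fixed annulus at distance $\eta$ from the branch cut, the optimal operation count lies between $\log_2\Lambda$ and $2\log_2\Lambda$, up to doubly logarithmic terms, where $\Lambda=1+\min\{1,\delta/\epsilon\}/\eta$.

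## 1. Introduction

The principal square root of a matrix $A$ with no eigenvalues on $(-\infty,0]$ can be computed with Gawlik's Zolotarev iterations [7],

$$
X_{k+1}=X_k\,\hat r_{m,\ell}(X_k^{-2}A,\alpha_k),\qquad \alpha_{k+1}=\frac{\alpha_k}{\hat r_{m,\ell}(\alpha_k^2,\alpha_k)},\qquad X_0=I,\quad \alpha_0=\alpha. \tag{1}
$$

Here $\ell\in\{m-1,m\}$, and $\hat r_{m,\ell}(\cdot,\alpha)$ is a multiple of the best relative approximant of type $(m,\ell)$ to $\sqrt z$ on $[\alpha^2,1]$. Each iterate is again a multiple of a best approximant, evaluated at $A$. This property comes from a composition law of Nakatsukasa and Freund [14]. The case $(m,\ell)=(1,0)$ is the scaled Newton iteration analyzed by Beckermann [1].

One can therefore compare (1) with other rational functions of $A$ by counting degrees, as in Kung's lower bounds [12]. A related optimality theorem for Padé iterations is due to Greco, Iannazzo, and Poloni [8]. Many algorithms escape such comparisons, however, because their intermediate matrices do not commute with $A$. An example is the standard method that computes a Cholesky factor and then its polar decomposition [9, Chapter 6].

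The distinction matters. As we show below, adjoints give an exponential saving over (1) for normal matrices with eigenvalues near the negative real axis.

In this paper, we prove lower bounds that allow adjoints, unpivoted factorizations, and scalars depending arbitrarily on $A$. They give the exact optimal error for positive definite matrices, and the optimal error up to a constant on Gawlik's complex regions. We also construct an algorithm that retains part of the exponential saving for nearly normal matrices. Its operation count is optimal to within a factor of two, apart from doubly logarithmic terms.

Our substitute for the degree is the rank of an off-diagonal block. The effect of a single operation on this rank is well known [5, 17], and rank is a familiar tool in noncommutative lower bounds [15]. Rational approximation and contour integration have been used to bound singular values of such blocks, and of related structured matrices, from above [2, 11, 13]. We need bounds from below. Lower bounds involving an angular spectral gap were recently obtained in [4] for a different problem, solving linear systems from matrix-vector products.

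Section 2 contains the statements and Section 3 the proofs. Section 4 gives concrete operation counts and discusses the scope of the model.

## 2. Statement of Results

Throughout, $\|\cdot\|$ is the 2-norm and $\kappa(V)=\|V\|\|V^{-1}\|$. We call $A$ *$\delta$-normal* if $A=VDV^{-1}$ with $D$ diagonal and $\kappa(V)\le1+\delta$.

**The model.** An *operation* on $n\times n$ matrices $X,Y$ returns one of the following:

1. $XY$, $X^{-1}Y$, or $YX^{-1}$;
2. $X^*$, $X^T$, or the upper or lower triangular part of $X$;
3. the two factors of an unpivoted LU or Cholesky factorization of $X$;
4. the factor $Q$ of an unpivoted QR factorization of $X$.

A matrix that is inverted or factored must be nonsingular.

Let $\mathcal V_0$ be the span of $A$ and all diagonal matrices. A *round of width $w$* performs at most $w$ operations on members of $\mathcal V_j$, and $\mathcal V_{j+1}$ is the span of $\mathcal V_j$ and the results. We call $X$ *$(k,w)$-computable from $A$* if $X\in\mathcal V_k$ for some choice of $k$ such rounds. Sequential computation with $k$ operations is the case $w=1$.

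All choices may depend on $A$. Thus the model includes every scaling strategy and stopping rule, even those that know the spectrum.

**An averaged Zolotarev iteration.** Let $r_d$ be the best relative approximant of type $(d,d-1)$ to $\sqrt z$ on $[\alpha^2,1]$, and let $\varepsilon_d(\alpha)$ be its maximum relative error.

**Proposition 1.** *Let $\alpha\in(0,1)$, $k\ge0$, $w\ge1$, and $d=(w+1)^k$. Suppose $A$ has no eigenvalues on $(-\infty,0]$, and run (1) with $m=\lceil w/2\rceil$ and $\ell=\lfloor w/2\rfloor$. Then*

$$
\widehat X_k=\frac{2\,(\alpha_kX_k+X_k^{-1}A)}{(1+\sqrt{\alpha_k})^2} \tag{2}
$$

*equals $r_d(A)$ and is $(k,w)$-computable from $A$ using only solves.*

The average (2) is a scaled Newton step whose two terms are already available. It roughly squares the error at no cost. Our first theorem says that no further improvement is possible in the worst case.

**Positive definite matrices.**

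**Theorem 2.** *Let $\alpha\in(0,1)$, $k\ge0$, $w\ge1$, $d=(w+1)^k$, and $n\ge2d+1$. There is a real symmetric tridiagonal $n\times n$ matrix $A$, with spectrum in $[\alpha^2,1]$, such that every $X$ that is $(k,w)$-computable from $A$ satisfies*

$$
\|A^{-1/4}XA^{-1/4}-I\|\ge\varepsilon_d(\alpha). \tag{3}
$$

*For $X=\widehat X_k$, the left side is at most $\varepsilon_d(\alpha)$ for every Hermitian $A$ with spectrum in $[\alpha^2,1]$.*

The error in (3) equals the error $\|XA^{-1/2}-I\|$ used in [7] when $X$ commutes with $A$. When $X$ is Hermitian, it is the spectral radius of $XA^{-1/2}-I$, so (3) bounds that error too.

**Complex spectra.** Let $\alpha'=\sqrt{1-\alpha^2}$, and write $K=K(\alpha')$ and $K'=K(\alpha)$ for the complete elliptic integrals of the first kind. Following [1, 7], put

$$
\varphi(z)=\exp\left(\frac{\pi\,\mathrm{sn}^{-1}(\sqrt z/\alpha;\alpha)}{K}\right),\qquad \rho=e^{\pi K'/K},
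$$

and let $S_\gamma=\{z\notin(-\infty,0]:|\varphi(z)|\ge\gamma\}$. As $\gamma$ decreases from $\rho$ to $1$, these sets grow from $[\alpha^2,1]$ to the whole slit plane. If $A$ is $\delta$-normal with spectrum in $S_\gamma$, Proposition 1 and the convergence theorem of [7] give

$$
\|\widehat X_kA^{-1/2}-I\|\le4(1+\delta)\gamma^{-2d}+O(\gamma^{-4d})\qquad(d\to\infty). \tag{4}
$$

**Theorem 3.** *Let $\alpha\in(0,1)$, $1<\gamma<\rho$, $0<\delta\le1$, $k\ge0$, $w\ge1$, and $d=(w+1)^k$. There is a $\delta$-normal matrix $A$, of sufficiently large order and with spectrum in $S_\gamma$, such that every $X$ that is $(k,w)$-computable from $A$ satisfies*

$$
\|XA^{-1/2}-I\|\ge\frac{\delta}{3\gamma}\,\gamma^{-2d}.
$$

If $\alpha^2\le1/2$, then $\gamma<e^\pi$. In that case the leading term of (4) is optimal up to a factor depending only on $\delta$.

**Nearly normal matrices.** Theorem 3 is silent about tolerances larger than $\delta$, and in that range (1) can be beaten. Consider the slit annulus

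$$
T_\eta=\{z:\ \tfrac12\le|z|\le1,\ \operatorname{dist}(z,(-\infty,0])\ge\eta\}.
$$

Let $k(\eta,\delta,\epsilon)$ be the least $k$ such that every $\delta$-normal $A$, of any order and with spectrum in $T_\eta$, has a $(k,1)$-computable $X$ with $\|X-A^{1/2}\|\le\epsilon$.

**Theorem 4.** *Let $0<\eta\le\frac14$, $0\le\delta\le1$, $0<\epsilon\le\frac1{10}$, and $\Lambda=1+\min\{1,\delta/\epsilon\}/\eta$. Then, with an absolute constant $C_0$,*

$$
\log_2\Lambda-13\le k(\eta,\delta,\epsilon)\le\min\Big\{2\log_2\Lambda,\ \log_2\frac1\eta\Big\}+C_0\log\log\frac1{\eta\epsilon}.
$$

*The upper bound uses only products, solves, and adjoints, starting from $I$ and $A$, with scalars that depend only on $\eta,\delta,\epsilon$.*

Thus $O(\log\log\frac1{\eta\epsilon})$ operations suffice when $\delta\le\eta\epsilon$, whereas $\log_2(1/\eta)-13$ are necessary when $\delta\ge\epsilon$. For $\epsilon\le1/20$, iteration (1) with fixed parameters needs the larger number even for normal matrices. Indeed, a rational function with error $\epsilon$ on $T_\eta$ has error at most $2\epsilon$ at every $1$-normal matrix with spectrum there.

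The faster algorithm stretches the skew-Hermitian part of $A$ by a factor $t\ge1$, which moves the spectrum away from the cut. With $\Omega=(A-A^*)/(2i)$, it approximates

$$
\begin{aligned}
B&=\tfrac12(A+A^*)+it\Omega,\\
G&=\big(B(B+2I)^{-1}\big)^{1/2}+it\Omega\,(I+t^2\Omega^2)^{-1/2},\\
X&=G\,(G^{-2}A)^{1/2}.
\end{aligned} \tag{5}
$$

For normal $A$, we will see that $X=A^{1/2}$ for every $t\ge1$. For other matrices, $\delta$ limits how large $t$ can be.

## 3. Proofs

### 3.1. Background

**Zolotarev's functions.** We use the following facts from [7, Sections 2 and 3].

- The best relative approximant of type $(m,\ell)$, $\ell\in\{m-1,m\}$, is a positive multiple of $\prod_{i=1}^m(z+c_{2i-1})/\prod_{i=1}^\ell(z+c_{2i})$, where $0<c_1<\dots<c_{m+\ell}$.
- Its relative error equioscillates at $m+\ell+2$ points, beginning with a positive value at $\alpha^2$. Equioscillation at that many points characterizes it.
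- In (1), $X_k=f_k(A)$, where $f_k$ has type $(\lfloor d/2\rfloor,\lfloor(d-1)/2\rfloor)$ with $d=(m+\ell+1)^k$. On $[\alpha^2,1]$, the ratio $f_k/\sqrt z$ attains its minimum $1$ and maximum $1/\alpha_k$ alternately at $d+1$ points.

We also have $\varepsilon_d(\alpha)\le4\rho^{-2d}$, which is asymptotically sharp, and $\log\rho\ge\pi^2/(2\log(4/\alpha))$ [2].

**Elliptic functions.** From now on, Jacobi's functions have modulus $\alpha'$ unless another is shown. Let $\mathrm{ns}=1/\mathrm{sn}$, $\mathrm{ds}=\mathrm{dn}/\mathrm{sn}$, and $\chi=\mathrm{ns}-\mathrm{ds}$. The addition formulas [16, §22.8] give

$$
\mathrm{ds}(u+v)+\mathrm{ds}(u-v)=\frac{2\alpha'^2\,\mathrm{sn}\,u\ \mathrm{dn}\,u\ \mathrm{cn}\,v}{\mathrm{dn}^2v-\mathrm{dn}^2u}, \tag{6}
$$

$$
\chi(u+v)+\chi(u-v)=\frac{2\alpha'^2\,\mathrm{sn}\,u\ \mathrm{cn}\,v}{\mathrm{dn}\,v+\mathrm{dn}\,u}. \tag{7}
$$

Put $q=1/\rho$. Integration around a period rectangle gives, for $0<\operatorname{Im}u<2K'$,

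$$
\mathrm{ns}\,u=\frac{\pi}{iK}\sum_{j\text{ odd}}\frac{e^{ij\pi u/2K}}{1-q^j},\qquad
\mathrm{ds}\,u=\frac{\pi}{iK}\sum_{j\text{ odd}}\frac{e^{ij\pi u/2K}}{1+q^j}, \tag{8}
$$

where $j$ takes both signs. Finally, $\mathrm{dn}\,u=\alpha\,\mathrm{sn}(K'+i(u-K);\alpha)$. Hence, for $0<\operatorname{Im}u<K'$,

$$
\operatorname{Re}\mathrm{dn}\,u>0,\qquad|\varphi(\mathrm{dn}^2u)|=\rho\,e^{-\pi\operatorname{Im}u/K}. \tag{9}
$$

**Off-diagonal blocks.** Fix a partition of all matrices into $2\times2$ blocks $X_{ij}$, with $X_{11}$ square of order $n_1$. The nullity theorem [5] says that inversion preserves the rank of each off-diagonal block.

### 3.2. Proofs

All three lower bounds rest on the following lemma.

**Lemma 5.** *Suppose $A_{12}$ and $A_{21}$ have rank at most $r$, and $X$ is $(k,w)$-computable from $A$. Then the columns of $A_{12}$ and $X_{12}$ together span a space of dimension at most $r(w+1)^k$.*

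*Proof.* Let $\mathcal C$ be the span of the columns of all $(1,2)$ blocks of members of $\mathcal V_j$. Let $\mathcal R$ be the span of the rows of all their $(2,1)$ blocks. Both have dimension at most $r$ when $j=0$. Suppose both have dimension at most $s$. It suffices to show that one operation enlarges each dimension by at most $s$.

We first treat $\mathcal C$ for operations of the first kind. Since $(XY)_{12}=X_{11}Y_{12}+X_{12}Y_{22}$, the columns of this block lie in $X_{11}\mathcal C+\mathcal C$. In

$$
(YX^{-1})_{12}=Y_{11}(X^{-1})_{12}+Y_{12}(X^{-1})_{22},
$$

the first term has rank at most $s$ and the second has columns in $\mathcal C$.

If $Z=X^{-1}Y$, then $X_{11}Z_{12}=Y_{12}-X_{12}Z_{22}$. So the columns of $Z_{12}$ lie in the kernel of the map $\mathbb C^{n_1}\to\mathbb C^{n_1}/\mathcal C$ induced by $X_{11}$. This map is onto, because $[X_{11}\ X_{12}]$ has full row rank. Its kernel therefore has dimension $\dim\mathcal C$. Transposing these three arguments handles $\mathcal R$.

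The other operations produce off-diagonal blocks of rank at most $s$. This is clear for the second kind. If $X=LU$, the only nonzero ones are $U_{12}=L_{11}^{-1}X_{12}$ and $L_{21}=X_{21}U_{11}^{-1}$. If $X=QR$, then $Q_{21}=X_{21}R_{11}^{-1}$, and $(Q_{12})^*=(Q^{-1})_{21}$ has the same rank as $Q_{21}$. ∎

**Proof of Proposition 1.** At step $j$, write

$$
\hat r_{m,\ell}(z,\alpha_j)=b_0+b_1z+\sum_{i=1}^\ell\frac{a_iz}{z+c_{2i}},\qquad
\frac1{\hat r_{m,\ell}(z,\alpha_j)}=b'+\sum_{i=1}^m\frac{a_i'}{z+c_{2i-1}}.
$$

With $Y_j=X_j^{-1}A$, commutativity gives

$$
\begin{aligned}
X_{j+1}&=b_0X_j+b_1Y_j+\sum_{i=1}^\ell a_i(Y_j+c_{2i}X_j)^{-1}A,\\
Y_{j+1}&=b'Y_j+\sum_{i=1}^ma_i'(Y_j+c_{2i-1}X_j)^{-1}A.
\end{aligned}
$$

This is one round of $m+\ell=w$ solves. Interlacing gives $a_i'>0$ and $b'\ge0$, so $x/\hat r_{m,\ell}(x^2,\alpha_j)$ maps the open right half-plane into itself. By induction, $X_j^{-1}A^{1/2}$ has its spectrum in that half-plane, and the solves are well defined.

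Next, $\widehat X_k$ is a multiple of $F(A)$, where

$$
\frac{F(z)}{\sqrt z}=\frac{y+y^{-1}}2,\qquad y=\frac{\sqrt{\alpha_k}\,f_k(z)}{\sqrt z}.
$$

The function $F$ has type $(d,d-1)$. At each of the $d+1$ extreme points of $f_k/\sqrt z$, the ratio $F/\sqrt z$ takes its maximum $(\alpha_k^{1/2}+\alpha_k^{-1/2})/2$. Between consecutive ones it takes its minimum $1$. The scaling in (2) centers these two values at $1$. The error then equioscillates at $2d+1$ points, so the scaled function is $r_d$. ∎

**Proof of Theorem 2.** The upper bound follows from Proposition 1. For the lower bound we take $n=2d+1$. The same argument applies to $A\oplus I$ for larger $n$.

Write $\varepsilon=\varepsilon_d(\alpha)$, and let $z_0<\dots<z_{2d}$ be the equioscillation points, so that

$$
r_d(z_j)=\big(1+(-1)^j\varepsilon\big)\sqrt{z_j}. \tag{10}
$$

Equip functions on these points with the inner product

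$$
\langle f,g\rangle=\sum_j\omega_jf(z_j)\overline{g(z_j)},\qquad\omega_j=\prod_{i\ne j}|z_j-z_i|^{-1}.
$$

These weights are familiar from persymmetric Jacobi matrices [3] and the rational Remez algorithm [6]. The functional $\Delta f=\sum_j(-1)^j\omega_jf(z_j)$ is the divided difference of order $2d$. It annihilates polynomials of degree less than $2d$.

Let $\pi_0,\dots,\pi_{2d}$ be the orthonormal polynomials, and let $A$ represent multiplication by $z$ in this basis. Then $A$ is real, symmetric, tridiagonal, and unreduced, with eigenvalues $z_j$. Let $J$ represent multiplication by $(-1)^j$. It is unitary and commutes with $A$.

Partition with first block $\operatorname{span}\{\pi_0,\dots,\pi_d\}$, which has dimension $d+1$. By Lemma 5, some nonzero $p$ in this block is orthogonal to all columns of $A_{12}$ and $X_{12}$. The range of $A_{12}$ is spanned by $\pi_d$, so $\deg p\le d-1$. For $i\le d$ we then have $\langle Jp,\pi_i\rangle=\Delta(p\pi_i)=0$. Thus $Jp$ lies in the second block, and

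$$
\langle XJp,p\rangle=0. \tag{11}
$$

Since its zeros and poles interlace, $r_d$ has the form

$$
r_d(z)=b_0+b_1z-\sum_{i=1}^{d-1}\frac{a_i}{z+c_{2i}},\qquad a_i>0.
$$

Let $\bar p$ be $p$ with its coefficients conjugated. Then $\Delta$ annihilates $(b_0+b_1z)p\bar p$, and polynomial division shows that, for $c>0$,

$$
\Delta\left(\frac{p\bar p}{z+c}\right)=|p(-c)|^2\,\Delta\left(\frac1{z+c}\right)=\frac{|p(-c)|^2}{\prod_j(z_j+c)}\ge0.
$$

Hence $\Delta(r_dp\bar p)\le0$. By (10), this says

$$
\langle A^{1/2}Jp,p\rangle+\varepsilon\langle A^{1/2}p,p\rangle\le0.
$$

Combining this with (11), we obtain

$$
\varepsilon\|A^{1/4}p\|^2\le\langle(X-A^{1/2})Jp,p\rangle\le\|A^{-1/4}XA^{-1/4}-I\|\,\|A^{1/4}Jp\|\,\|A^{1/4}p\|.
$$

Since $\|A^{1/4}Jp\|=\|A^{1/4}p\|$, (3) follows. ∎

**Proof of Theorem 3.** Define $\tau\in(0,K')$ by $\rho e^{-\pi\tau/K}=\gamma$, and let $0<\tau'<\tau$. Put $u=s+i\tau$ and $v=s'+i\tau'$. We regard (6) and (7) as continuous kernels of integral operators on $L^2(0,2K)$.

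The functions $e^{ij\pi s/2K}$ with $j$ odd are orthogonal on this interval. By (8), the kernel $\mathrm{ds}(u\pm v)$ has singular values

$$
2\pi\,\frac{q^{j(\tau\pm\tau')/2K'}}{1+q^j}<2\pi .
$$

They tend to zero as $|j|\to\infty$, so (6) has norm less than $4\pi$.

Again by (8), the kernel (7) equals

$$
\frac{8\pi}K\sum_{j=1,3,5,\dots}\frac{q^j}{1-q^{2j}}\sin\frac{j\pi u}{2K}\cos\frac{j\pi v}{2K}.
$$

The sines are orthogonal with squared norms $K\cosh(j\pi\tau/K)$, and likewise the cosines with $\tau'$. The singular values of (7) are therefore

$$
\frac{8\pi q^j}{1-q^{2j}}\Big(\cosh\frac{j\pi\tau}K\cosh\frac{j\pi\tau'}K\Big)^{1/2},\qquad j=1,3,5,\dots.
$$

At $\tau'=\tau$ this expression exceeds $4\pi\gamma^{-j}$. Fix $\tau'<\tau$ so close to $\tau$ that the $d+1$ values with $j\le2d+1$ all exceed $4\pi\gamma^{-2d-1}$.

Now sample at $u_b=2Kb/M+i\tau$ and $v_a=2Ka/M+i\tau'$, for $1\le a,b\le M$. Let $W_{ab}$ and $F_{ab}$ be the values of (6) and (7) at $(u_b,v_a)$, multiplied by $(\delta/8\pi)(2K/M)$. The piecewise constant kernels formed from the samples converge uniformly as $M\to\infty$. Hence, for large $M$,

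$$
\|W\|\le\frac\delta2,\qquad\sigma_{d+1}(F)\ge\sigma:=\frac\delta2\gamma^{-2d-1}.
$$

Set $D_1=\operatorname{diag}(\mathrm{dn}\,v_a)$, $D_2=\operatorname{diag}(\mathrm{dn}\,u_b)$, and

$$
V=\begin{pmatrix}I&-W\\0&I\end{pmatrix},\qquad A=V\begin{pmatrix}D_1^2&0\\0&D_2^2\end{pmatrix}V^{-1}.
$$

Then $\kappa(V)=\frac14\big(\|W\|+\sqrt{4+\|W\|^2}\big)^2\le1+\delta$, and the spectrum of $A$ lies in $S_\gamma$ by (9). We have $A_{21}=0$, and (6) shows that $A_{12}=D_1^2W-WD_2^2$ has rank one. By (6), (7), and (9),

$$
A^{1/2}=\begin{pmatrix}D_1&FD_2\\0&D_2\end{pmatrix}.
$$

Lemma 5 gives $\operatorname{rank}X_{12}\le d$. So some unit vector $x$ in the span of the $d+1$ leading right singular vectors of $F$ satisfies $X_{12}D_2^{-1}x=0$. For $y=(0,D_2^{-1}x)$, we have $A^{1/2}y=(Fx,x)$, while the first block of $(X-A^{1/2})y$ is $-Fx$. Consequently

$$
\|XA^{-1/2}-I\|\ge\frac{\|Fx\|}{\sqrt{1+\|Fx\|^2}}\ge\frac\sigma{\sqrt{1+\sigma^2}}\ge\frac\delta3\gamma^{-2d-1}.\qquad∎
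$$

**Proof of Theorem 4: lower bound.** We may assume $\delta>0$. Put

$$
\theta=\frac{\min\{1,\delta/\epsilon\}}{280},\qquad h=\frac{2\eta}\theta,\qquad M=\Big\lfloor\frac1{4h}\Big\rfloor+1,\qquad\tau=10\epsilon.
$$

The points $\lambda_j=-\frac12-jh+i\eta$, $0\le j<M$, and their conjugates lie in $T_\eta$. Consider the Cauchy matrix

$$
C_{jl}=\frac{2i\eta}{\lambda_j-\bar\lambda_l}=\frac{i\theta}{l-j+i\theta}.
$$

Its diagonal entries are $1$. Its other entries differ from $i\theta/(l-j)$ by at most $\theta^2/(l-j)^2$. Hilbert's inequality therefore gives $\|C-I\|\le\pi\theta+\pi^2\theta^2/3\le7\theta$.

Define $D=\operatorname{diag}(\lambda_j)\oplus\operatorname{diag}(\bar\lambda_j)$ and

$$
V=\begin{pmatrix}I&\tau C\\-\tau C^T&I\end{pmatrix},\qquad V_0=\begin{pmatrix}I&\tau I\\-\tau I&I\end{pmatrix},\qquad A=VDV^{-1}.
$$

The matrix $V_0$ is $\sqrt{1+\tau^2}$ times a unitary matrix. Also $V=V_0(I+E)$ with $\|E\|\le7\tau\theta=\min\{\epsilon,\delta\}/4$. Hence $\kappa(V)\le1+\delta$ and

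$$
\|A^{1/2}-V_0D^{1/2}V_0^{-1}\|\le\frac{2\|E\|}{1-\|E\|}\le\epsilon.
$$

The $(1,2)$ block of $V_0D^{1/2}V_0^{-1}$ is diagonal, with entries of modulus $2\tau\operatorname{Im}\sqrt{\lambda_j}/(1+\tau^2)\ge5\epsilon$. Any $X$ within $\epsilon$ of $A^{1/2}$ therefore has $\operatorname{rank}X_{12}=M$.

On the other hand, $VD-DV$ has zero diagonal blocks and constant off-diagonal blocks. So $A=D+(VD-DV)V^{-1}$ is diagonal plus rank two, and Lemma 5 gives $M\le2^{k+1}$. Since $M\ge\max\{1,(\Lambda-1)/2240\}$, we conclude that $\Lambda\le2241M\le2^{k+13}$. ∎

**Proof of Theorem 4: upper bound.** Newton's iteration for $\sqrt\mu$, started at $1$, costs one solve per step. Its error after $j$ steps is

$$
\frac{2\sqrt\mu\,\psi^{2^j}}{1-\psi^{2^j}},\qquad\psi=\frac{1-\sqrt\mu}{1+\sqrt\mu}. \tag{12}
$$

For $\mu\in T_\eta$, the quantity $1-|\psi|$ is at least a constant times $\eta$. Since $\kappa(V)\le2$, Newton's iteration on $A$ succeeds in $\log_2(1/\eta)+O(\log\log(1/\epsilon))$ operations.

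It remains to obtain the bound with $2\log_2\Lambda$. Let $c\le\frac12$ be a small absolute constant, chosen at the end. The constants in the error estimates below do not depend on it. Put

$$
\beta=c^2/\Lambda^2,\qquad t=\beta/\eta,\qquad\nu=t\delta,\qquad\xi=\nu/\sqrt\beta.
$$

If $t<1$, then $1/\eta<\Lambda^2/c^2$, and Newton's iteration suffices. So assume $t\ge1$. Then $\Lambda<1/\eta$, which forces $\delta<\epsilon$, and

$$
\delta\le\nu\le\xi=\frac{c\delta}{\eta\Lambda}\le c\epsilon.
$$

The polar decomposition of a suitably scaled eigenvector matrix gives $A=(I+H)N(I+H)^{-1}$, where $H$ is Hermitian, $\|H\|\le\delta$, and $N$ is normal. Write $N=P+iQ$ with $P,Q$ commuting and Hermitian. We analyze (5) in four steps.

*Step 1: the scalar formula.* For $z=x+iy\in T_\eta$, let

$$
\zeta=x+ity,\qquad\mu(\zeta)=\frac\zeta{\zeta+2},\qquad g(z)=\sqrt{\mu(\zeta)}+\frac{ity}{\sqrt{1+t^2y^2}}.
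$$

Since $|\zeta|\ge\frac12$ and $x\ge-1$, we have $\frac15\le|\mu|\le1$ and $|g|\le2$. We claim that $\operatorname{Re}(\bar g\sqrt z)\ge\frac19$. By symmetry take $y\ge0$, so that $\sqrt\mu$, $g$, and $\sqrt z$ lie in the closed first quadrant.

- If $x\ge0$, then $\operatorname{Re}\mu>0$. Hence $\operatorname{Re}g\ge1/\sqrt{10}$, while $\operatorname{Re}\sqrt z\ge\frac12$.
- If $x<0$ and $ty\ge\frac14$, then $\operatorname{Im}g\ge1/\sqrt{17}$ and $\operatorname{Im}\sqrt z\ge\frac12$.
- If $x<0$ and $ty<\frac14$, then $x\le-\sqrt3/4$ and $|\zeta|^2+2x<0$, so $\operatorname{Re}\mu<0$. Hence $\operatorname{Im}g\ge1/\sqrt{10}$ and $\operatorname{Im}\sqrt z\ge\frac12$.

This proves the claim. It follows that $z/g^2$ lies in a fixed compact subset of the slit plane, and that its principal square root is $\sqrt z/g$.

*Step 2: the effect of nonnormality.* Let $B_0=P+itQ$. We show that

$$
\|\mu(B)^{1/2}-\mu(B_0)^{1/2}\|=O(\xi). \tag{13}
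$$

The perturbation $B-B_0$ may be larger than the distance from the spectrum of $B_0$ to the cut, so we must use its structure.

For $s\in[0,2]$, put

$$
R=(B_0+sI)^{-1},\qquad Z=P+sI+iQ/t,\qquad T=ZR.
$$

These are commuting normal matrices, with $\|R\|\le1/\beta$, $\|Z\|\le3$, and $\|T\|\le1$. Taking Hermitian and skew-Hermitian parts of $A=N+HN-NH+O(\delta^2)$ gives

$$
B=B_0+t(HZ-ZH)+O(t\delta^2).
$$

Moreover,

$$
(I+tHT)(B_0+sI)(I-tTH)=B_0+sI+t(HZ-ZH)-t^2HTZH.
$$

Therefore $B+sI=(I+tHT)(B_0+sI+F)(I-tTH)$ with $\|F\|=O(\nu^2)$. For small $c$ we have $\|F\|\|R\|=O(\xi^2)\le\frac12$, and so

$$
(B+sI)^{-1}=(I+E_1)(R+RF'R)(I+E_2),\qquad\|E_1\|,\|E_2\|\le2\nu,\quad\|F'\|=O(\nu^2). \tag{14}
$$

In particular, $\|(B+sI)^{-1}\|=O(1/\beta)$ on $[0,2]$.

We next bound the resolvent in mean square, in the manner of Kato's smooth perturbations [10]. Fix unit vectors $u,v$, and put $a(s)=\nu\|R^*u\|$ and $b(s)=\nu\|Rv\|$. Expanding (14) gives

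$$
\big|u^*\big((B+sI)^{-1}-R\big)v\big|=O(a+b+ab+\xi^2). \tag{15}
$$

Each eigenvalue $\zeta$ of $B_0$ satisfies $\int_0^2|\zeta+s|^{-2}ds\le\max\{\pi/\beta,8\}$. By normality, $\int_0^2a^2$ and $\int_0^2b^2$ are $O(\xi^2)$. For $s\ge\frac32$ we also have $\|R\|\le2$, so $a,b\le2\xi$. Now use

$$
\sqrt{\mu(\zeta)}=1-\frac1\pi\int_0^2\sqrt{\frac s{2-s}}\,\frac{ds}{\zeta+s}.
$$

The weight is bounded on $[0,\frac32]$, where we apply the Cauchy–Schwarz inequality to (15). It is integrable on $[\frac32,2]$, where we apply the pointwise bounds. This proves (13).

*Step 3: computing $G$.* By a Neumann series, the resolvent bound $O(1/\beta)$ extends to all points within a constant times $\beta$ of $[-2,0]$. For $\mu=\mu(\zeta)$, the variable in (12) satisfies $\zeta+1=(\psi+\psi^{-1})/2$. For a small absolute $c_1>0$, the ellipse $|\psi|=e^{-c_1\beta}$ and its interior therefore lie in this neighborhood.

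On the ellipse, $|\sqrt\mu|=O(1/\beta)$. The error (12) is analytic outside it and vanishes at $\zeta=\infty$. By Cauchy's formula, $j$ Newton steps on $\mu(B)$ leave an error $O(\beta^{-2}e^{-c_1\beta2^j})$ once $\beta2^j\ge1$. Thus accuracy $c\epsilon$ costs

$$
2\log_2\Lambda+O\Big(\log\log\frac1{\eta\epsilon}\Big)
$$

operations.

The matrix $I+t^2\Omega^2$ is positive definite with condition number $O(\eta^{-2})$. By Proposition 1, the second term of $G$ can be computed to accuracy $O(c\epsilon)$ in $O(\log\log\frac1{\eta\epsilon})$ operations. The resolvent identity and the formula

$$
\frac y{\sqrt{1+y^2}}=\frac2\pi\int_0^\infty\operatorname{Re}\frac1{y-i\sqrt{1+s^2}}\,ds
$$

show that this function is $1$-Lipschitz on Hermitian matrices. Since $\|t\Omega-tQ\|=O(\nu)$, it follows with (13) that the computed matrix $\widetilde G$ satisfies $\|\widetilde G-g(N)\|=O(c\epsilon)$.

*Step 4: the last square root.* The matrix $\widetilde G^{-2}A$ is within $O(c\epsilon)$ of the normal matrix $g(N)^{-2}N$. By Step 1, a fixed contour in the slit plane encloses the spectra of both, and their resolvents are uniformly bounded on it. Cauchy's formula and (12) show that $O(\log\log(1/\epsilon))$ Newton steps on $\widetilde G^{-2}A$ yield $g(N)^{-1}N^{1/2}+O(c\epsilon)$.

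Multiplying by $\widetilde G$ gives $N^{1/2}+O(c\epsilon)$. Finally,

$$
A^{1/2}=(I+H)N^{1/2}(I+H)^{-1}=N^{1/2}+O(\delta).
$$

For small enough $c$, the total error is at most $\epsilon$. ∎

## 4. Practical Considerations

**Operation counts.** The table lists the least resources that guarantee relative error $10^{-16}$, in the sense of (3), for all Hermitian matrices with spectrum in $[\alpha^2,1]$. Its entries are evaluated from $\varepsilon_d\approx4\rho^{-2d}$.

| $\alpha$ | Least $d$ | Sequential operations | Width for two rounds | Width for three rounds |
|---|---|---|---|---|
| $10^{-2}$ | 24 | 5 | 4 | 2 |
| $10^{-5}$ | 50 | 6 | 7 | 3 |
| $10^{-8}$ | 77 | 7 | 8 | 4 |

At condition number $10^{16}$, for example, two iterations of type $(4,4)$ followed by (2) suffice. No algorithm in the model succeeds with two rounds of seven operations.

**Free adjoints.** One may prefer not to charge for adjoints. In Lemma 5, an operation and its adjoint together enlarge each dimension by at most $2s$. Theorems 2 and 3 then give lower bounds with $d=(2w+1)^k$, and the lower bound in Theorem 4 becomes $\log_3\Lambda-O(1)$.

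**Scope.** A solve may use pivoting internally, since only its result enters the model. The thin QR factorization of two stacked square matrices with full column rank takes a fixed number of operations, through the Cholesky factor of the Gram matrix. Hence the polar iterations of [14] are included.

The model excludes factorizations that return a permutation, Schur decompositions, Sylvester solves, and entrywise products. Our bounds count matrix operations and do not bound the flops of arbitrary algorithms. We make no claim about the floating point stability of (2) or (5).

## 5. Conclusion

In the model studied here, one free average makes the Zolotarev iterations exactly optimal in the worst case for large positive definite matrices. It makes them optimal up to a constant on the regions $S_\gamma$ when a fixed departure from normality is allowed. Adjoints can nevertheless give an exponential saving near the branch cut, and Theorem 4 shows how the saving disappears as $\delta$ grows from $\eta\epsilon$ to $\epsilon$. We have not determined whether the factor of two in that theorem can be removed.
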